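\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\mathrm{d}}
\def\QEDclosed{\hfill\mbox{\rule[0pt]{1.3ex}{1.3ex}}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Representable Sets of Linear PI Inequalities and Undecidability of Robust Stabilization for PDE-ODE Coupled Systems with Distributed Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear Partial Integral Inequalities (LPIs) extend Linear Matrix Inequalities (LMIs) from Ordinary Differential Equations (ODEs) to Partial Differential Equations (PDEs) in one spatial dimension. In this work, we determine what strict LPIs with rational polynomial data can express. A subset of $\R^k$ is a projection of the feasible set of such an LPI if and only if it is convex and is a recursively enumerable union of rational open boxes. Hence LPI feasibility is undecidable, and optimal values can be uncomputable. We then exhibit undecidability in a standard design problem. We construct one parabolic PDE-ODE coupled system, with constant cross-diffusion, spatially distributed inputs and one scalar parameter that may vary arbitrarily fast, whose robust stabilizability cannot be decided from the polynomial profile of a single actuator. For the profiles in the reduction, either the state-feedback LMI is feasible at some polynomial degree, or no causal controller, even a nonlinear one that measures the parameter, keeps the state uniformly bounded. In particular, the required degree has no computable bound.
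\end{abstract}

\begin{keyword}
Partial Differential Equations, Partial Integral Operators, Robust Stabilization, Linear Matrix Inequality, Sum of Squares, Undecidability.
\end{keyword}

\end{frontmatter}

\section{Introduction}
For ODEs, a control problem is regarded as solved once it has been written as an LMI (\cite{boyd}). \cite{das} and \cite{peet} proposed a way to reach the same position for PDEs on an interval, possibly coupled with ODEs. Matrices are replaced by Partial Integral (PI) operators
\begin{equation}\label{eq:PI}
\begin{split}
\mc P\begin{bmatrix}x\\ z\end{bmatrix}&=\begin{bmatrix}Px+\int_0^1Q_1(s)z(s)\,\dd s\\ Q_2x+\Psi z\end{bmatrix},\\
(\Psi z)(s)&=S(s)z(s)+\int_0^sR_1(s,\vartheta)z(\vartheta)\,\dd\vartheta\\
&\qquad+\int_s^1R_2(s,\vartheta)z(\vartheta)\,\dd\vartheta,
\end{split}
\end{equation}
with polynomial parameters. Lyapunov conditions become linear inequalities in operator variables, called LPIs. Each choice of polynomial degree then gives a sufficient LMI. The approach now has a general-purpose solver (\cite{pietools}) and has been applied to estimation (\cite{braghini}), state feedback (\cite{thomas}) and well-posedness (\cite{jagt}).

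In this paper, we ask whether a problem is in fact solved once it has been written as an LPI. In particular, when the LMIs fail at every degree tried so far, can one tell whether to continue? We study this for general LPIs, and for the robust stabilization of plants of the following form:
\begin{equation}\label{eq:plant}
\begin{split}
\dot\xi(t)&=\mb A_{\delta(t)}\xi(t)+\mb B_{\delta(t)}u(t),\qquad |\delta(t)|\le1,\\
\mb A_\delta&=\operatorname{diag}(0,A_2\partial_s^2)+\mc A_0+\delta\mc A_1,\\
\mb B_\delta&=\mc B_0+\delta\mc B_1 .
\end{split}
\end{equation}
Here $\xi=(x,z)$ collects the ODE and PDE states, $A_2$ is a constant matrix with $A_2+A_2^\top\succ0$, and $\mc A_i,\mc B_i$ are PI operators. The input has lumped and spatially distributed components. In finite dimensions, quadratic stabilization of such a plant is a pair of LMIs (\cite{bernussou}). For constant $\delta$, stabilizability of \eqref{eq:plant} depends on finitely many modes (\cite{triggiani}). Both facts suggest that the problem should be tractable.

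The LPI literature cited above gives sufficient conditions. We are not aware of a published result on the decidability of LPIs or on the sets they define. Projections of LMI sets are semialgebraic, and they do not even include all convex semialgebraic sets (\cite{scheiderer}). Undecidability is known for several neighboring problems. Boundedness of all products of two matrices is undecidable (\cite{blondel}), although their growth rate can be computed to any accuracy. Stability of nonlinear polynomial ODEs is undecidable (\cite{korda}, \cite{shevchenko}). So is the existence of power series solutions of linear PDEs in sufficiently many variables (\cite{denef}). Optimization over quantum strategies of unbounded dimension cannot be approximated algorithmically (\cite{ji}).

The paper makes two contributions. First, the projections of feasible sets of strict LPIs with rational data are exactly the effectively open convex sets (Theorem~\ref{th:rep}). This is a convex counterpart of the theorem that Diophantine sets and recursively enumerable sets coincide (\cite{matiyasevich}). Second, robust stabilizability of \eqref{eq:plant} is undecidable, even when everything except one polynomial actuator profile is fixed (Theorem~\ref{th:main}). The second result is not caused by conservatism of quadratic Lyapunov functions or of polynomial kernels. It holds for every notion of stabilizability between feasibility of the LMIs and uniform boundedness under an arbitrary causal controller. Its proof uses distributed inputs, a nonsymmetric $A_2$, and the absence of a rate bound on $\delta$.

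Several classical ideas enter the proofs. Computation is encoded by multiplying an integer by fractions (\cite{minsky}, \cite{conway}). Such iterations can be written as linear equations for generating functions, as \cite{berg} did for the Collatz map. We also use balance equations for occupation measures (\cite{manne}) and biorthogonal families for parabolic exponentials (\cite{fattorini}). The link with PI operators is a resonance: mode $n$ of a rod with diffusivity $\rho^2$ has the same eigenvalue as mode $\rho n$ of a rod with diffusivity one.

Section~\ref{sec:pre} fixes the notation, the model and the stabilizability conditions. Section~\ref{sec:rep} characterizes the sets defined by LPIs. Section~\ref{sec:id} constructs the plant and derives the identities that it satisfies. Section~\ref{sec:stab} proves the undecidability theorem. Examples are given in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:con}.

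\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $\N=\{1,2,\dots\}$ and $L_2^n=L_2([0,1];\R^n)$. PI operators act between spaces $\R^m\times L_2^n$ and always have polynomial parameters. They are closed under addition, composition and adjoint \citep[Section 3]{das}. A PI operator is \emph{rational} if its coefficients are rational numbers. The notation $\mc P\succ0$ means $\mc P\succeq\epsilon I$ for some $\epsilon>0$.

We denote by $\Phi_d$ the cone of self-adjoint operators with quadratic form
\begin{equation}\label{eq:cone}
\int_0^1|Ux+(\Psi z)(s)|^2\,\dd s,
\end{equation}
where $U$ is a constant matrix and $\Psi$ is as in \eqref{eq:PI}, with degree at most $d$ and any number of rows. This is the cone of \cite{das}. Membership in it is an LMI for a Gram matrix.

We abbreviate recursively enumerable to r.e. An r.e.\ set is \emph{complete} if every r.e.\ set reduces to it by a computable map. A subset of $\R^k$ is \emph{effectively open} if it is the union of an r.e.\ family of open boxes with rational vertices. The letter $C$ denotes constants that may change from line to line.

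\subsection{PDE-ODE Coupled System}
\subsubsection{A. Rods:}
A \emph{rod} is a function $f\in L_2[0,6]$. We identify it with
\begin{align*}
\operatorname{col}\big(&f(s),f(2-s),f(2+s),\\
&f(4-s),f(4+s),f(6-s)\big)\in L_2^6 .
\end{align*}
This identification is unitary. Functions that are polynomial between consecutive integers, which we call \emph{piecewise polynomials}, become polynomial vectors. The space $H^2\cap H_0^1$ is described by twelve boundary conditions with integer coefficients.

The Dirichlet inverse $\Gamma=(-\partial_s^2)^{-1}$ has the kernel $\min(s,\vartheta)(6-\max(s,\vartheta))/6$, so it becomes a rational PI operator. With $\omega=\pi/6$, it has the orthonormal eigenbasis
\[
e_n(s)=3^{-1/2}\sin(n\omega s),\qquad \Gamma e_n=(n\omega)^{-2}e_n .
\]
Let $b=\Gamma^2(6-s)$, which is a rational polynomial. Define
\begin{equation}\label{eq:mass}
b_n=\ip{e_n}{b}=\frac{2\sqrt3}{(n\omega)^{5}},\qquad [f]_n=b_n\ip{e_n}{f}.
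\end{equation}
We put $[f]_x=0$ for $x\notin\N$. Then $\sum_n|[f]_n|\le\|b\|\|f\|$ and $\sum_n[f]_n=\ip bf$.

\begin{lem}\label{lem:guard}
For $p\in\{2,3\}$, the orthogonal projection onto the closed span of $\{e_n:n\in p\N\}$ acts on $L_2^6$ as a constant rational matrix.
\end{lem}
\begin{pf}
Extend $f$ to an odd function of period $12$. The projection is $p^{-1}\sum_{j=0}^{p-1}f(s+12j/p)$, as one checks on each $e_n$. The shifts are even integers, so each of them permutes the six components of $f$ up to sign.
\QEDclosed
\end{pf}

\subsubsection{B. Plant Model:}
In \eqref{eq:plant}, the state $z$ consists of finitely many rods $z_i$ with Dirichlet conditions. The matrix $A_2$ acts on the rod index only. The domain $\mc D$ consists of all $(x,z)$ with $z_i\in H^2\cap H_0^1$. Then $\mb A_\delta$ generates an analytic semigroup, and $\mb A_\delta^*$ also has domain $\mc D$. We write $\|\xi\|_1^2=\|\xi\|^2+\|z_s\|^2$.

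The signal $\delta$ is right-continuous and piecewise constant, with finitely many jumps on bounded intervals. The input is locally integrable with values in a space $\R^m\times L_2^n$. Solutions are mild solutions.

\subsection{Lyapunov Conditions for Robust Stabilization}
For bounded operators $\mc P=\mc P^*$ and $\mc Z$, and for $\xi\in\mc D$, let
\begin{equation}\label{eq:F}
F_\delta(\xi)=-2\ip{\mc P\xi}{\mb A_\delta^*\xi}-2\ip{\mc Z\xi}{\mb B_\delta^*\xi}.
\end{equation}
The operator $\mc T=\operatorname{diag}(I,-\Gamma,\dots,-\Gamma)$ recovers $\xi$ from the fundamental state $(x,z_{ss})$. If $\mc P,\mc Z$ are PI operators, then $F_\delta\circ\mc T$ is the quadratic form of a self-adjoint PI operator $\mc Q_\delta$ that is linear in $(\mc P,\mc Z)$. We consider four properties of the plant.
\begin{itemize}
\item[(P1)] For some $d$, there are $\epsilon>0$ and PI operators $\mc P,\mc Z$ of degree at most $d$ such that
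\begin{equation}\label{eq:LMI}
\mc P-\epsilon I\in\Phi_d,\qquad \mc Q_{\pm1}-\epsilon\mc T^*\mc T\in\Phi_d .
\end{equation}
\item[(P2)] There are $\epsilon>0$ and bounded operators $\mc P\succ0$ and $\mc Z$ with $F_{\pm1}(\xi)\ge\epsilon\|\xi\|^2$ on $\mc D$.
\item[(P3)] Some bounded linear feedback $u=K\xi$ gives exponential stability, uniformly in the signal $\delta$.
\item[(P4)] For every initial state, some causal control law keeps $\|\xi(t)\|$ bounded, uniformly in $t$ and in the signal $\delta$.
\end{itemize}
A \emph{causal control law} is any map from signals to inputs such that signals agreeing on $[0,t)$ give inputs agreeing almost everywhere on $[0,t)$. It may be nonlinear, have memory, and use the current value of $\delta$. Condition \eqref{eq:LMI} is the test of \citet[Section 5]{das} for the two adjoint closed loops, after the usual substitution $\mc Z=K\mc P$.

\begin{lem}\label{lem:chain}
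(P1) $\Rightarrow$ (P2) $\Rightarrow$ (P3) $\Rightarrow$ (P4).
\end{lem}
\begin{pf}
Only the middle implication needs proof. The inequality in (P2) extends to $|\delta|\le1$ by convexity. Let $K=\mc Z\mc P^{-1}$, and let $S_\delta(t)$ be generated by $\mb A_\delta+\mb B_\delta K$. Differentiation along the adjoint semigroup gives
\[
S_\delta(t)\mc PS_\delta(t)^*\preceq e^{-\epsilon t/\|\mc P\|}\mc P .
\]
Apply this on each interval on which $\delta$ is constant.
\QEDclosed
\end{pf}

\subsection{Counter Programs}
A \emph{program} is a finite directed graph with a nonterminal initial node $q_0$ and some terminal nodes, which have no outgoing edges. A configuration is a pair $(q,n)$ of a node and an integer $n\in\N$. An edge $a$ from $a^-$ to $a^+$ has a guard $N_a\subset\N$, a ratio $\rho_a$ and a probability $p_a$. For $n\in N_a$, it moves $(a^-,n)$ to $(a^+,\rho_an)$ with probability $p_a$.

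The edges leaving a nonterminal node have one of the following forms, with $p\in\{2,3\}$:
\begin{itemize}
\item one edge with $(N_a,\rho_a)=(\N,p)$ and probability one;
\item two edges $(p\N,1/p)$ and $(\N\setminus p\N,1)$, each with probability one;
\item two edges $(\N,1)$, each with probability $1/2$.
\end{itemize}
A program without the third form is \emph{deterministic}. All ratios lie in $\mc R=\{1,2,3,\frac12,\frac13\}$. By Lemma~\ref{lem:guard}, the projection $\Pi_a$ onto the modes $n\in N_a$ is a constant rational matrix.

The exponents of $2$ and $3$ in $n$ are two counters. By \citet[Chapter 14]{minsky}, two counters simulate any register machine step by step. The registers are stored as prime exponents of the first counter, and the second counter is zero between steps. We use two consequences.
\begin{itemize}
\item[(M1)] There is a deterministic program for which the set $H$ of all $n$ such that the run from $(q_0,n)$ terminates is r.e.\ and complete.
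\item[(M2)] Let $\Omega\subset[-1,1]^l$ be a nonempty r.e.\ set of dyadic vectors. There is a program with terminal nodes $\sigma\in\{\pm1\}^l$ such that the tree of runs from each $(q_0,n)$ is finite, and the expected terminal node ranges over exactly $\Omega$ as $n$ varies.
\end{itemize}
For (M2), first clear the second counter and increment the first. Then simulate a machine that reads $i$ from its first register, clears the others, and computes the $i$th element of an enumeration of $\Omega$. Finitely many fair coin tosses produce a sign vector with this mean.

\section{Convex Sets Represented by PI Inequalities}\label{sec:rep}
\begin{defn}
A \emph{strict rational LPI} is a finite system of inequalities
\[
\mc G_0+\sum_i\theta_i\mc G_i+\sum_{i,j}\big(\mc E_{ij}X_i\mc F_{ij}+(\mc E_{ij}X_i\mc F_{ij})^*\big)\succ0,
\]
where $\mc G_i=\mc G_i^*$, $\mc E_{ij}$ and $\mc F_{ij}$ are given rational PI operators. The variables are the real numbers $\theta_i$ and the PI operators $X_i$, of any degree. A set in $\R^k$ is \emph{representable} if it is the projection of the feasible set of such a system onto $(\theta_1,\dots,\theta_k)$.
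\end{defn}
Polynomial vectors are PI operators on $\R$, so they may be used as variables. A constraint $\|M\|<\kappa$, with $M$ affine in the variables, is expressed by $\left[\begin{smallmatrix}\kappa I&M\\M^*&\kappa I\end{smallmatrix}\right]\succ0$. We first show that one such constraint multiplies mode numbers by $\rho$. We then use it to simulate programs.

\subsection{Approximate Intertwining Operators}
\begin{lem}\label{lem:transfer}
There is an absolute constant $C$ with the following property. Let $\rho\in\mc R$, and let $W$ be a bounded operator on $L_2[0,6]$ with $\|\rho^2\Gamma W-W\Gamma\|\le\kappa$. Then
\[
\sum_m\big|[Wb]_m-[W^*b]_{m/\rho}\big|\le C\kappa .
\]
If $\rho=1$, then also $\sum_n\big|[Wb]_n-b_n^2\ip{e_n}{We_n}\big|\le C\kappa$.
\end{lem}
\begin{pf}
Let $W_{mn}=\ip{e_m}{We_n}$. The hypothesis gives
\[
|\rho^2n^2-m^2|\,|W_{mn}|\le\kappa\omega^2m^2n^2 .
\]
If $m\ne\rho n$, the first factor is at least $1/9$. By \eqref{eq:mass},
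\[
\sum_{m\ne\rho n}|b_mW_{mn}b_n|\le C\kappa\sum_{m,n}m^{-3}n^{-3}.
\]
The numbers $[Wb]_m$ and $[W^*b]_n$ are the row and column sums of the matrix $(b_mW_{mn}b_n)$. Both estimates follow.
\QEDclosed
\end{pf}

\subsection{Characterization of the Representable Sets}
\begin{thm}\label{th:rep}
A set $\mc S\subset\R^k$ is representable if and only if it is convex and effectively open. The LPI can be chosen so that it represents the same set when its operator variables range over all bounded operators.
\end{thm}
\begin{pf}
\emph{Necessity.} Convexity is clear. The bottom of the spectrum of a self-adjoint rational PI operator is computable to any accuracy. Indeed, replace its parameters by rational step functions on a grid of $N$ cells, preserving self-adjointness. The error in operator norm is at most $CN^{-1/2}$, with a computable $C$. The new operator is a finite matrix on the step functions and ODE components. On their orthogonal complement, it acts by a constant matrix on each cell.

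We can therefore enumerate all rational values of the variables, together with rational $\epsilon>0$, for which every inequality holds with margin greater than $\epsilon$. Each gives a box in $\mc S$ whose radius is a fixed computable multiple of $\epsilon$. These boxes cover $\mc S$, because rounding the coefficients of a feasible point finely enough preserves half its margin.

\emph{Construction.} Let $\mc S$ be convex and effectively open. The empty set is trivially representable, so assume $\mc S\neq\emptyset$. Consider the open convex cone
\[
\mc K=\{\tau(\theta,1):\tau>0,\ \theta\in\mc S\}.
\]
Let $\Omega$ be the set of dyadic pairs $(c,r)\in[-1,1]^{k+1}\times(0,1]$ such that the closed cube with center $c$ and radius $r$ lies in the cone over one of the enumerated boxes of $\mc S$. Containment can be checked on vertices, so $\Omega$ is r.e. It is also nonempty. Take the program of (M2), and let $(c_n,r_n)\in\Omega$ be its expected output from $(q_0,n)$.

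The variables are $\theta\in\R^k$, a scalar $\kappa$, a rod $f^q$ for each node, an operator $W_a$ for each edge, and an operator $X=Y+Y^*$. Put
\[
(\hat c,\hat r)=\sum_{\sigma\in\{\pm1\}^{k+2}}\sigma\,\ip{b}{f^\sigma}.
\]
For all edges $a$ and nodes $q$, impose
\begin{equation}\label{eq:univ}
\begin{gathered}
X\succ0,\qquad \|\Gamma X-X\Gamma\|<\kappa,\\
\|\rho_a^2\Gamma W_a-W_a\Gamma\|<\kappa,\qquad \|W_a^*b-\Pi_af^{a^-}\|<\kappa,\\
\Big\|f^q-\sum_{a^+=q}p_aW_ab-\mathbf 1_{q=q_0}Xb\Big\|<\kappa,\\
|\hat c-(\theta,1)|_\infty+2C_0\kappa<\hat r .
\end{gathered}
\end{equation}
The integer $C_0$ is chosen below. This is a strict rational LPI.

\emph{Feasibility implies $\theta\in\mc S$.} Take a solution of \eqref{eq:univ} in bounded operators. Let $\mu_n=b_n^2\ip{e_n}{Xe_n}\ge0$. By Lemma~\ref{lem:transfer},
\begin{equation}\label{eq:balance}
[f^q]_m=\sum_{a^+=q}p_a[\Pi_af^{a^-}]_{m/\rho_a}+\mathbf 1_{q=q_0}\mu_m+\varepsilon_{q,m},
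\end{equation}
where $\sum_{q,m}|\varepsilon_{q,m}|\le C_0\kappa$ for an integer $C_0$ depending only on the program. This defines $C_0$.

Let $\psi(q,m)\in[-1,1]^{k+2}$ be the expected output from $(q,m)$, counting a run that never terminates as zero. At a nonterminal node,
\[
\psi(q,n)=\sum_{a^-=q,\ n\in N_a}p_a\,\psi(a^+,\rho_an).
\]
Multiply \eqref{eq:balance} by $\psi(q,m)$ and sum over $q$ and $m$. All sums converge absolutely, and the terms of nonterminal nodes cancel. Hence
\[
|(\hat c,\hat r)-(\bar c,\bar r)|_\infty\le C_0\kappa,\qquad(\bar c,\bar r):=\sum_n\mu_n(c_n,r_n).
\]
The last line of \eqref{eq:univ} now gives $|\bar c-(\theta,1)|_\infty<\bar r$. The cube with center $\bar c$ and radius $\bar r$ is a convergent nonnegative combination of cubes in $\mc K$, so it lies in the closure of $\mc K$. Since $\mc K$ is open and convex, the interior of this cube lies in $\mc K$. Thus $\theta\in\mc S$.

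\emph{Every $\theta\in\mc S$ is feasible.} For small $\tau>0$, there is an $n_0$ with $|\tau(\theta,1)-c_{n_0}|_\infty<r_{n_0}$. Let $\nu(q,n)$ be $1/\tau$ times the expected number of visits to $(q,n)$ from $(q_0,n_0)$. This function has finite support. Set
\begin{align*}
f^q&=\sum_n\frac{\nu(q,n)}{b_n}e_n,\qquad X=\frac{e_{n_0}\ip{e_{n_0}}{\cdot}}{\tau b_{n_0}^2},\\
W_a&=\sum_{n\in N_a}\frac{\nu(a^-,n)}{b_nb_{\rho_an}}\,e_{\rho_an}\ip{e_n}{\cdot}.
\end{align*}
All norms in the first three lines of \eqref{eq:univ} vanish, and $(\hat c,\hat r)=(c_{n_0},r_{n_0})/\tau$. Choose $\kappa>0$ so small that the last line holds. Add a small positive multiple of $I$ to $X$. All inequalities are now strict. They persist when the finitely many $e_n$ that occur are replaced by close polynomial approximations, and this makes all variables PI operators.
\QEDclosed
\end{pf}

\section{Construction of the Plant and Its Identities}\label{sec:id}
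Theorem~\ref{th:rep} leaves open whether such behavior occurs in a control problem. We now build a plant in which the controller must supply a terminating computation and the parameter $\delta$ can be used to check it.

States and inputs are complex valued in this construction. Separating real and imaginary parts gives a real plant of the form \eqref{eq:plant}. Complex inner products are linear in the second argument, and real parts are taken in \eqref{eq:F}.

\subsection{Diffusive Lines}
Let $D=1+\mathrm i$. A \emph{line of type} $(\rho,\gamma)\in\mc R^2$ consists of two Dirichlet rods and an output:
\begin{equation}\label{eq:line}
\begin{split}
\dot\zeta&=\rho^2\zeta_{ss}-\zeta,\\
\dot\eta&=\gamma^2\big(D\eta_{ss}+\mathbf 1_{[0,1]}\ip b\zeta\big)-\eta,\qquad y=\int_5^6\eta\,\dd s .
\end{split}
\end{equation}
For $x>0$, let $k$ solve $Dk^2=-x^2\omega^2$ with $\re k>0$, and define
\begin{equation}\label{eq:g}
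g(x)=\frac{(\cosh k-1)^2}{Dk^3\sinh 6k}.
\end{equation}

\begin{lem}\label{lem:line}
The function $g$ has no zeros. There are $c,C>0$ with $|g(x)|\le Ce^{-cx}$ for $x\ge1/3$. A line has the following eigenvectors, whose span is dense:
\begin{itemize}
\item $(0,e_n)$, with eigenvalue $-1-D(\gamma n\omega)^2$;
\item $(e_n,\eta_n)$ for a suitable $\eta_n$, with eigenvalue $-1-(\rho n\omega)^2$ and output $g(\rho n/\gamma)b_n$.
\end{itemize}
\end{lem}
\begin{pf}
Since $D$ is not real, $k=xk_1$ for a fixed $k_1$ with $\re k_1>0$. The assertions about $g$ follow. The first family of eigenvectors is immediate. For the second, we solve
\[
D(k^2\eta_n-\eta_n'')=b_n\mathbf 1_{[0,1]},\qquad x=\rho n/\gamma .
\]
For $\vartheta<s$, the Green function of this problem is
\[
\frac{\sinh(k\vartheta)\sinh(k(6-s))}{Dk\sinh 6k}.
\]
Integration over $\vartheta\in[0,1]$ and $s\in[5,6]$ gives \eqref{eq:g}. Density follows from the triangular form of the two families.
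\QEDclosed
\end{pf}

\subsection{Interconnection of the Lines}
Fix the program of (M1) and an integer $J$, to be chosen after Lemma~\ref{lem:read}. Replace each edge $a$ by a path of $J$ \emph{segments}, all with guard $N_a$. The first $J-1$ segments have ratio $1$, and the last has ratio $\rho_a$. Number the nonterminal nodes of the subdivided graph by $r=1,\dots,R$.

A segment of $a$ with ratio $\rho$ carries two lines. Its \emph{outgoing line}, of type $(1,1/\rho_a)$, is attached to its origin. Its \emph{incoming line}, of type $(\rho,\rho)$, is attached to its target. Their gains on mode $n$ are $g(\rho_an)$ and $g(n)$, respectively. One further incoming line of type $(1,1)$, the \emph{source}, is attached to $q_0$.

Let $w$ collect the states of all lines, and let $\mb N$ be their generator. Let $y_r$ be the sum of the outputs of the incoming lines at $r$, minus the sum for the outgoing lines at $r$.

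The input consists of a scalar $u_0$, one rod for each segment, and one rod for each line. Given a real polynomial $\beta$, define the vector $\mb Lu$ in the space of $w$ as follows.
\begin{itemize}
\item The $\zeta$-component of the source is $u_0\beta$.
\item If $f$ is the input of a segment of $a$, then both lines of that segment have $\zeta$-component $\Pi_af$.
\item The $\eta$-component of each line is the input of that line.
\end{itemize}
With scalar states $x_0,v_r,\chi_r$ and the convention $\chi_{R+1}=0$, the plant $\Sigma_\beta$ is
\begin{equation}\label{eq:Sigma}
\begin{split}
\dot w&=\mb Nw+\delta\,\mb Lu,\\
\dot v_r&=-v_r+y_r,\\
\dot\chi_r&=-\chi_r+\delta\,(2\chi_{r+1}+y_r-2v_r),\\
\dot x_0&=x_0+2\chi_1+u_0 .
\end{split}
\end{equation}
It has the form \eqref{eq:plant}, with rational data if $\beta$ is rational. Only the column of $\mc B_1$ that multiplies $u_0$ depends on $\beta$.

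\subsection{Identities Along Trajectories}
For $m\in\N$, define
\[
E_{r,m}(w)=\sum_{\text{lines at }r}\pm\,g(m/\gamma)\,[\zeta]_{m/\rho}.
\]
Here $(\rho,\gamma)$ is the type of the line, and the sign is that used in $y_r$. These functionals are bounded uniformly in $m$. Each is a left eigenvector of $\mb N$ with eigenvalue $-1-m^2\omega^2$. By Lemma~\ref{lem:line}, $E_{r,m}$ agrees with $y_r$ on the eigenvectors with this eigenvalue.

\begin{lem}\label{lem:read}
There are functions $h_m$ and a constant $C_1$, independent of $J$ and $\beta$, such that $\|h_m\|_{L_1(0,\infty)}\le e^{C_1m}$ and every solution of \eqref{eq:Sigma} with $\delta\equiv0$ satisfies
\begin{equation}\label{eq:read}
E_{r,m}(w(0))=\int_0^\infty h_m(t)\big(\chi_{r+1}(t)-v_r(t)\big)\,\dd t .
\end{equation}
\end{lem}
\begin{pf}
See Appendix~\ref{app:A}.
\QEDclosed
\end{pf}

We now fix $J$ with $cJ/3\ge C_1+1$, where $c$ is the constant of Lemma~\ref{lem:line}. Define the bounded linear functional
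\begin{equation}\label{eq:ell}
\ell(\beta)=\sum_{n\notin H}g(n)^{J+1}[\beta]_n .
\end{equation}

\begin{lem}\label{lem:pot}
There are numbers $\psi(r,m)$, independent of $\beta$, with $|\psi(r,m)|\le Ce^{-(C_1+1)m}$, such that the functional $\varphi=\sum_{r,m}\psi(r,m)E_{r,m}$ satisfies
\[
\varphi(\mb Lu)=\ell(\beta)\,u_0\qquad\text{for every input }u .
\]
\end{lem}
\begin{pf}
Let $\iota(q,n)=1$ if the run of the original program from $(q,n)$ never terminates, and let $\iota(q,n)=0$ otherwise. The program is deterministic, so $\iota(a^-,n)=\iota(a^+,\rho_an)$ for $n\in N_a$.

If $r$ is the $j$th node on the path of $a$, where $0\le j<J$, put
\[
\psi(r,n)=\iota(a^-,n)\,g(n)^{J-j}g(\rho_an)^j .
\]
At an original node $q$, this equals $\iota(q,n)g(n)^J$ and does not depend on $a$. The same expression is zero at terminal nodes. Lemma~\ref{lem:line} gives $|\psi(r,n)|\le Ce^{-cJn/3}$, which is the required bound.

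Consider a segment of $a$ from $r$ to $r'$, with ratio $\rho$ and input $f$. Only the modes $n\in N_a$ of $f$ enter $\mb Lu$. The coefficient of $[f]_n$ in $\varphi(\mb Lu)$ is
\[
\psi(r',\rho n)\,g(n)-\psi(r,n)\,g(\rho_an).
\]
Both terms equal $\iota(a^-,n)g(n)^{J-j}g(\rho_an)^{j+1}$, so this coefficient is zero. The $\eta$-components do not enter $\varphi$. The source contributes $u_0\sum_n\psi(q_0,n)g(n)[\beta]_n=\ell(\beta)u_0$.
\QEDclosed
\end{pf}

The last identity eliminates the input. Define
\begin{align}
\sigma_\delta(\xi)&=x_0+\chi_1+\sum_{r=1}^R\delta^r(\chi_{r+1}-v_r),\label{eq:sigma}\\
I_\delta(\xi)&=\varphi(w)-\delta\,\ell(\beta)\,\sigma_\delta(\xi),\label{eq:I}\\
\varphi_1(w)&=\sum_{r,m}(2+m^2\omega^2)\,\psi(r,m)E_{r,m}(w).\nonumber
\end{align}

\begin{lem}\label{lem:inv}
On every interval on which $\delta$ is constant, and for every input,
\[
\frac{\dd}{\dd t}\sigma_\delta=\sigma_\delta+u_0,\qquad \frac{\dd}{\dd t}I_\delta=I_\delta-\varphi_1(w).
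\]
\end{lem}
\begin{pf}
Write $\partial=\frac{\dd}{\dd t}-1$. By \eqref{eq:Sigma}, we have $\partial v_r=y_r-2v_r$ and $\partial\chi_r=-2\chi_r+2\delta\chi_{r+1}+\delta\,\partial v_r$. Hence
\[
\sum_{r=1}^R\delta^{r-1}\partial\chi_r=-2\chi_1+\sum_{r=1}^R\delta^r\partial v_r .
\]
Adding $\partial x_0=2\chi_1+u_0$ gives the first identity. Next, mild solutions satisfy
\[
\partial E_{r,m}(w)=-(2+m^2\omega^2)E_{r,m}(w)+\delta E_{r,m}(\mb Lu).
\]
The exponential decay of $\psi$ permits summation. By Lemma~\ref{lem:pot}, $\partial\varphi(w)=-\varphi_1(w)+\delta\ell(\beta)u_0$. The second identity follows.
\QEDclosed
\end{pf}

\section{Robust Stabilizability Conditions}\label{sec:stab}
\subsection{Obstruction to Every Causal Controller}
\begin{thm}\label{th:no}
There is a constant $C_*$ such that $\Sigma_\beta$ fails (P4) whenever $|\ell(\beta)|>C_*$.
\end{thm}
\begin{pf}
Start from $v_1=1$, with all other states zero. Suppose a causal law keeps the state uniformly bounded. Let $\mc V$ be the set of states reached, at all times and under all signals. Put
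\[
\mu=\sup_{\xi\in\mc V}\ \max_r|\chi_{r+1}-v_r|\in[1,\infty).
\]
Suppose a signal reaches $\xi\in\mc V$ at time $t_0$. Replace the signal by any constant from $t_0$ onwards. By causality, the new trajectory also passes through $\xi$ at time $t_0$, and it stays in $\mc V$.

First take the constant zero. Lemma~\ref{lem:read} gives $|E_{r,m}(w)|\le e^{C_1m}\mu$ on $\mc V$. By the bound in Lemma~\ref{lem:pot}, $|\varphi_1(w)|\le C_2\mu$ on $\mc V$, with $C_2$ independent of $\beta$.

Now take any constant $\delta\in[-1,1]$. The function $I_\delta(\xi(t))$ is bounded, so Lemma~\ref{lem:inv} yields
\[
I_\delta(\xi)=\int_0^\infty e^{-t}\varphi_1(w(t_0+t))\,\dd t .
\]
Thus $|I_\delta(\xi)|\le C_2\mu$ for all $\xi\in\mc V$ and all $|\delta|\le1$.

For fixed $\xi$, the expression $I_\delta(\xi)$ is a polynomial in $\delta$ of degree at most $R+1$. All norms on such polynomials are equivalent. Its coefficients are therefore bounded by $C_*\mu$, where $C_*$ depends only on $C_2$ and $R$. By \eqref{eq:sigma} and \eqref{eq:I}, the coefficient of $\delta^{r+1}$ is $-\ell(\beta)(\chi_{r+1}-v_r)$. Taking the supremum gives $|\ell(\beta)|\mu\le C_*\mu$, so $|\ell(\beta)|\le C_*$.
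\QEDclosed
\end{pf}

\subsection{Feasibility of the LMIs}
We need an explicit sum-of-squares certificate for one class of forms.

\begin{lem}\label{lem:sos}
For real rods $z_i$, let
\[
F(\xi)=\sum_i\big(c_i\|\partial_sz_i\|^2+c_i'\|z_i\|^2\big)+G(\xi),
\]
where $c_i,c_i'>0$. Suppose $G$ is a quadratic form in $x$ and in finitely many integrals of $z_i$ and $\partial_sz_i$ against piecewise polynomials. If $F(\xi)\ge\alpha\|\xi\|_1^2$ on $\mc D$ for some $\alpha>0$, then for every sufficiently small $\epsilon>0$ the form $F(\xi)-\epsilon\|\xi\|^2$, written in $(x,z_{ss})$, belongs to some $\Phi_d$.
\end{lem}
\begin{pf}
See Appendix~\ref{app:B}.
\QEDclosed
\end{pf}

\begin{thm}\label{th:yes}
There is an $\epsilon_*>0$ such that $\Sigma_\beta$ satisfies (P1) whenever $\beta=\beta_0+\beta_1$, where $\beta_0$ is a finite linear combination of the $e_n$ with $n\in H$, and $\|\beta_1\|\le\epsilon_*$.
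\end{thm}
\begin{pf}
\emph{Step 1: a Lyapunov operator for the cascade.} Delete $\delta\mb Lu$ from \eqref{eq:Sigma} and put $u_0=-2x_0$. Call the resulting generator $\mb A_\delta^0$. It does not depend on $\beta$. Order its blocks as follows: all $\zeta$, all $\eta$, all $v_r$, then $\chi_R,\dots,\chi_1,x_0$. Each diagonal block is strictly dissipative. Each coupling is bounded and goes from an earlier block to a later one.

Let $\mc P_0$ multiply block $i$ by a constant $p_i>0$. A coupling from $j$ to $i$ contributes at most
\[
C\sqrt{p_j/p_i}\;\big(\sqrt{p_j}\|\xi_j\|\big)\big(\sqrt{p_i}\|\xi_i\|\big)
\]
to $2\re\ip{\mc P_0\xi}{\mb A_\delta^{0*}\xi}$. If the weights increase fast enough, there is therefore an $\alpha>0$ with
\[
-2\re\ip{\mc P_0\xi}{\mb A_\delta^{0*}\xi}\ge4\alpha\|\xi\|_1^2,\qquad|\delta|\le1 .
\]
Let $p_0$ be the weight of $x_0$, and set $\epsilon_*=\alpha/(4p_0)$.

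\emph{Step 2: an input that follows the computation.} We construct an input $\hat u$ with $\hat u_0=1$ and
\begin{equation}\label{eq:honest}
\mb L\hat u=w_1+\dots+w_M+\tilde w,\qquad\|\tilde w\|\le\epsilon_*,
\end{equation}
where each $w_j$ is an eigenvector of $\mb N$, with a real eigenvalue below $-1$, on which every $y_r$ vanishes.

Let $\tilde w$ be $\beta_1$, placed in the $\zeta$-component of the source. By linearity, it suffices to treat one mode $n\in H$ of $\beta_0$. Follow the run from $(q_0,n)$ through the subdivided graph. Whenever a mode is placed in a $\zeta$-component, use the input of that line to complete it to an eigenvector from the second family in Lemma~\ref{lem:line}.

When the run arrives at a nonterminal configuration $(r,m)$, the incoming line just used holds an eigenvector with eigenvalue $-1-m^2\omega^2$. Add a multiple of $e_m$ to the input of the next segment. This mode passes the guard. Since $g$ has no zeros, the multiple can be chosen so that the outgoing line cancels the contribution of the incoming line to $y_r$. The two eigenvectors have the same eigenvalue, and their sum is one of the $w_j$.

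The same input loads the incoming line of the next segment, and we repeat. The run terminates because $n\in H$. The last incoming line is attached to a terminal node and enters no $y_r$, so it gives the last $w_j$. This proves \eqref{eq:honest}.

\emph{Step 3: the operator inequality.} With zero ODE components, each $w_j$ is an eigenvector of every $\mb A_\delta$. Define
\[
\mc P=\mc P_0+\tau\sum_jw_j\ip{w_j}{\cdot},\qquad \mc Z\xi=-2p_0x_0\hat u .
\]
For $|\delta|\le1$, Step 1 and \eqref{eq:honest} give
\begin{align*}
F_\delta(\xi)\ge{}&4\alpha\|\xi\|_1^2+2\tau\sum_j|\ip{w_j}{w}|^2\\
&-4p_0|x_0|\Big(\sum_j|\ip{w_j}{w}|+\epsilon_*\|w\|\Big).
\end{align*}
The term containing $\epsilon_*$ is at most $\alpha\|\xi\|^2$ in size. For large $\tau$, Young's inequality gives $F_\delta(\xi)\ge2\alpha\|\xi\|_1^2$.

\emph{Step 4: the polynomial certificate.} Approximate the rods of each $w_j$ in $H_0^1$ by polynomials vanishing at $0$ and $6$. Approximate the rods of $\hat u$ in $L_2$ by polynomials. After one integration by parts, the change in $F_\delta$ is bounded by an arbitrarily small multiple of $\|\xi\|_1^2$. We obtain PI operators $\mc P,\mc Z$ with $F_{\pm1}(\xi)\ge\alpha\|\xi\|_1^2$.

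The operators $\mc P-\mc P_0$ and $\mc Z$, and all couplings in $\mb A_\delta$, have finite rank and piecewise polynomial profiles. So Lemma~\ref{lem:sos} applies to $F_{\pm1}$, after real and imaginary parts are separated. Also, $\mc P-\epsilon I$ has the form \eqref{eq:cone} for $\epsilon\le\min_ip_i$. Hence \eqref{eq:LMI} holds for small $\epsilon$ and large $d$.
\QEDclosed
\end{pf}

\subsection{Undecidability}
\begin{thm}\label{th:main}
For the family $\Sigma_\beta$ of parabolic plants with distributed inputs in \eqref{eq:Sigma}, there is a computable sequence of rational polynomials $\beta^{(n)}$ such that
\begin{itemize}
\item if $n\in H$, then $\Sigma_{\beta^{(n)}}$ satisfies (P1)--(P4);
\item if $n\notin H$, then $\Sigma_{\beta^{(n)}}$ satisfies none of (P1)--(P4).
\end{itemize}
Consequently, every property that is implied by (P1) and implies (P4) is undecidable as a function of $\beta$.
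\end{thm}
\begin{pf}
Decrease $\epsilon_*$ to a positive rational number, and fix an integer $C'>C_*+\|\ell\|\epsilon_*$. These two numbers do not depend on $n$, so they can be built into an algorithm.

By \eqref{eq:mass} and \eqref{eq:g}, the number $|g(n)|^{J+1}b_n$ is positive and can be computed from $n$ to any accuracy. Find an integer $M_n$ with $M_n|g(n)|^{J+1}b_n>C'$. From the Taylor series of the sine, compute a rational polynomial with
\[
\|\beta^{(n)}-M_ne_n\|\le\epsilon_* .
\]
If $n\in H$, Theorem~\ref{th:yes} applies. If $n\notin H$, then \eqref{eq:ell} gives $|\ell(\beta^{(n)})|>C'-\|\ell\|\epsilon_*>C_*$, and Theorem~\ref{th:no} applies. Lemma~\ref{lem:chain} and (M1) finish the proof.
\QEDclosed
\end{pf}

\begin{cor}\label{cor:degree}
For rational polynomials $\beta$, the following hold.
\begin{itemize}
\item[(a)] The set of $\beta$ for which $\Sigma_\beta$ satisfies (P1) is r.e.\ and complete.
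\item[(b)] No total computable function of $\beta$ bounds the least degree at which \eqref{eq:LMI} is feasible, over those $\beta$ for which such a degree exists.
\item[(c)] Every sound system of finite, algorithmically checkable certificates for the failure of (P1) misses some $\Sigma_\beta$ that fails even (P4).
\end{itemize}
\end{cor}
\begin{pf}
For fixed $d$, feasibility of \eqref{eq:LMI} is a first-order statement about real numbers with rational coefficients. It is decidable by \cite{tarski}. Searching over $d$ shows that (P1) is r.e., and Theorem~\ref{th:main} gives completeness. A bound as in (b) would decide $H$. A system that missed no plant in (c) would enumerate the complement of $H$.
\QEDclosed
\end{pf}

\begin{rem}
The two cases of Theorem~\ref{th:main} are separated by a gap. For any fixed $\Delta\ge1$, the proof of Theorem~\ref{th:yes} works for $|\delta|\le\Delta$, with new weights and $\epsilon_*=\alpha/(4\Delta p_0)$. So the largest parameter amplitude that feedback can tolerate is at least $\Delta$ in one case and at most $1$ in the other. No algorithm can estimate this amplitude within a constant factor.
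\end{rem}

\section{Examples}\label{sec:ex}
\subsection{An LPI with an Uncomputable Optimal Value}
By Theorem~\ref{th:rep}, a real number $\theta_*$ is the infimum of $\theta_1$ over some strict rational LPI if and only if it is the limit of a computable nonincreasing sequence of rationals. For the ``if'' direction, represent the interval $(\theta_*,\infty)$. An example is
\[
\theta_*=1-\sum_{n\in H}4^{-n}.
\]
For the corresponding LPI, no computable sequence of lower bounds converges to the optimal value, since such a sequence would decide $H$.

\subsection{A Single LPI with Two Parameters}
Let $\mc S\subset\R^2$ be the interior of the convex hull of the points $(n,n^2)$ for $n\in\mathbb Z$, and $(n,n^2-\frac12)$ for $n\in H$. It is the union of the interiors of the hulls of finite subsets, so it is effectively open.

If $n\in H$, then $(n,n^2)$ lies inside the triangle with vertices $(n\pm1,(n\pm1)^2)$ and $(n,n^2-\frac12)$. If $n\notin H$, the tangent to the parabola at $(n,n^2)$ supports the hull. Thus one fixed strict rational LPI is feasible at the parameter value $(n,n^2)$ exactly when $n\in H$.

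\subsection{The Plant with a Frozen Parameter}
Every $\Sigma_\beta$ is stabilizable when $\delta$ is constant and known. Take $u_0=-2\sigma_\delta(\xi)$ and set the other inputs to zero. By Lemma~\ref{lem:inv}, $\sigma_\delta$ decays like $e^{-t}$. It drives the exponentially stable cascade $(w,v,\chi)$, and $x_0$ decays by \eqref{eq:sigma}. Moreover, the open-loop operator does not depend on $\beta$. So neither the open-loop spectrum nor stabilizability at frozen parameter values distinguishes the two cases of Theorem~\ref{th:main}.

\section{Conclusions}\label{sec:con}
In this paper, we have shown that strict LPIs with rational data represent exactly the effectively open convex sets. Writing a problem as an LPI therefore does not by itself make it decidable. We have also shown that robust stabilization of a parabolic PDE-ODE coupled system with distributed inputs and one time-varying parameter is undecidable. On the instances of the reduction, the LMI hierarchy is exact: it succeeds whenever any causal controller does. Even so, the degree at which it succeeds has no computable bound.

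The results do not settle whether the stability test for a single autonomous system is decidable. They also do not cover plants with finitely many inputs, symmetric diffusion matrices, or prescribed bounds on the controller gain or on the rate of $\delta$. Finding classes of LPIs with computable degree bounds under such restrictions is a natural direction for further work.

\begin{thebibliography}{99}
\bibitem[{Berg and Meinardus(1994)}]{berg}
Berg, L. and Meinardus, G. (1994). Functional equations connected with the Collatz problem. \emph{Results in Mathematics}, 25, 1--12.

\bibitem[{Bernussou et~al.(1989)}]{bernussou}
Bernussou, J., Peres, P.L.D., and Geromel, J.C. (1989). A linear programming oriented procedure for quadratic stabilization of uncertain systems. \emph{Systems \& Control Letters}, 13, 65--72.

\bibitem[{Blondel and Tsitsiklis(2000)}]{blondel}
Blondel, V.D. and Tsitsiklis, J.N. (2000). The boundedness of all products of a pair of matrices is undecidable. \emph{Systems \& Control Letters}, 41, 135--140.

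\bibitem[{Boyd et~al.(1994)}]{boyd}
Boyd, S., El~Ghaoui, L., Feron, E., and Balakrishnan, V. (1994). \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM.

\bibitem[{Braghini et~al.(2024)}]{braghini}
Braghini, D., Shivakumar, S., and Peet, M.M. (2024). $H_2$-optimal estimation of linear delayed and PDE systems. arXiv:2411.01793.

\bibitem[{Conway(1972)}]{conway}
Conway, J.H. (1972). Unpredictable iterations. In \emph{Proceedings of the 1972 Number Theory Conference}, 49--52. University of Colorado.

\bibitem[{Das et~al.(2018)}]{das}
Das, A., Shivakumar, S., Weiland, S., and Peet, M. (2018). Representation and stability analysis of PDE-ODE coupled systems. arXiv:1812.07186.

\bibitem[{Denef and Lipshitz(1984)}]{denef}
Denef, J. and Lipshitz, L. (1984). Power series solutions of algebraic differential equations. \emph{Mathematische Annalen}, 267, 213--238.

\bibitem[{Fattorini and Russell(1971)}]{fattorini}
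Fattorini, H.O. and Russell, D.L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Archive for Rational Mechanics and Analysis}, 43, 272--292.

\bibitem[{Jagt and Peet(2026)}]{jagt}
Jagt, D.S. and Peet, M.M. (2026). Verifying well-posedness of linear PDEs using convex optimization. arXiv:2604.00573.

\bibitem[{Ji et~al.(2020)}]{ji}
Ji, Z., Natarajan, A., Vidick, T., Wright, J., and Yuen, H. (2020). MIP*=RE. arXiv:2001.04383.

\bibitem[{Korda(2026)}]{korda}
Korda, M. (2026). Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.

\bibitem[{Manne(1960)}]{manne}
Manne, A.S. (1960). Linear programming and sequential decisions. \emph{Management Science}, 6, 259--267.

\bibitem[{Matiyasevich(1993)}]{matiyasevich}
Matiyasevich, Y. (1993). \emph{Hilbert's Tenth Problem}. MIT Press.

\bibitem[{Minsky(1967)}]{minsky}
Minsky, M.L. (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

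\bibitem[{Peet(2021)}]{peet}
Peet, M.M. (2021). A partial integral equation (PIE) representation of coupled linear PDEs and scalable stability analysis using LMIs. \emph{Automatica}, 125, 109473.

\bibitem[{Scheiderer(2018)}]{scheiderer}
Scheiderer, C. (2018). Spectrahedral shadows. \emph{SIAM Journal on Applied Algebra and Geometry}, 2, 26--44.

\bibitem[{Shevchenko et~al.(2026)}]{shevchenko}
Shevchenko, I.O., Liu, J., and Liu, X. (2026). Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.

\bibitem[{Shivakumar et~al.(2025)}]{pietools}
Shivakumar, S., Jagt, D., Braghini, D., Das, A., Peet, Y., and Peet, M. (2025). PIETOOLS 2025: User manual. arXiv:2501.17854.

\bibitem[{Tarski(1951)}]{tarski}
Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press.

\bibitem[{Thomas et~al.(2026)}]{thomas}
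Thomas, T., Shivakumar, S., and Mohammadpour Velni, J. (2026). Impulse-to-peak-output norm optimal state-feedback control of linear PDEs. arXiv:2604.03399.

\bibitem[{Triggiani(1975)}]{triggiani}
Triggiani, R. (1975). On the stabilizability problem in Banach space. \emph{Journal of Mathematical Analysis and Applications}, 52, 383--403.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:read}}\label{app:A}
\textit{Lemma \ref{lem:read}.} There are functions $h_m$ and a constant $C_1$, independent of $J$ and $\beta$, such that $\|h_m\|_{L_1}\le e^{C_1m}$ and \eqref{eq:read} holds when $\delta\equiv0$.
\begin{pf}
The function
\[
f(\lambda)=\sin(36\sqrt\lambda)\,\sin\big(36\sqrt{\lambda}/\sqrt D\big)
\]
is even in $\sqrt\lambda$ and hence entire. It satisfies $|f(\lambda)|\le e^{72|\lambda|^{1/2}}$. Its zeros are simple and form the set
\[
\Lambda=\{0\}\cup\{(j\omega/6)^2,\ D(j\omega/6)^2:j\in\N\}.
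\]
Every eigenvalue in Lemma~\ref{lem:line} equals $-1-\lambda$ for some $\lambda\in\Lambda\setminus\{0\}$.

Let $\lambda_m=m^2\omega^2$. On $\re\lambda>-3$, define the analytic function
\[
G_m(\lambda)=\frac{f(\lambda)}{\lambda-\lambda_m}\,e^{-144\sqrt{\lambda+3}} .
\]
The maximum principle on the unit disc about $\lambda_m$ shows that the quotient is bounded by $e^{72(|\lambda|+2)^{1/2}}$ everywhere. Also, $\re\sqrt{\lambda+3}\ge|\lambda+3|^{1/2}/\sqrt2$. Hence $|G_m(\lambda)|\le Ce^{-|\lambda|^{1/2}}$ on $\re\lambda\ge-2$, uniformly in $m$.

By inversion along the line $\re\lambda=-2$, the function $G_m$ is the Laplace transform of a function $\tilde h_m$ on $[0,\infty)$ with $|\tilde h_m(t)|\le Ce^{-2t}$. Since $|\sin z|\ge\sinh|\operatorname{Im}z|$, we have $|f'(\lambda_m)|\ge1/(Cm)$. So
\[
h_m(t)=\lambda_m\,e^t\,\tilde h_m(t)/G_m(\lambda_m)
\]
satisfies $\|h_m\|_{L_1}\le Cm^3e^{144\sqrt{\lambda_m+3}}\le e^{C_1m}$, with an absolute constant $C_1$. For $\lambda\in\Lambda$,
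\[
\int_0^\infty h_m(t)e^{-(1+\lambda)t}\,\dd t=\begin{cases}\lambda_m,&\lambda=\lambda_m,\\0,&\lambda\ne\lambda_m.\end{cases}
\]

Let $\delta\equiv0$. Then $(w,v,\chi)$ does not depend on the input. Suppose $w(0)$ is one of the eigenvectors of Lemma~\ref{lem:line}, with eigenvalue $-1-\lambda$. By \eqref{eq:Sigma}, for some constant $c'$,
\[
\chi_{r+1}(t)-v_r(t)=\lambda^{-1}y_r(0)e^{-(1+\lambda)t}+c'e^{-t}.
\]
The right side of \eqref{eq:read} is thus $y_r(0)$ if $\lambda=\lambda_m$, and zero otherwise. In both cases it equals $E_{r,m}(w(0))$. Both sides of \eqref{eq:read} are bounded linear functionals of the initial state, and the eigenvectors have dense span. So the identity holds for every initial state.
\QEDclosed
\end{pf}

\section{Proof of Lemma \ref{lem:sos}}\label{app:B}
\textit{Lemma \ref{lem:sos}.} If a form $F$ of the stated type satisfies $F(\xi)\ge\alpha\|\xi\|_1^2$, then for small $\epsilon>0$ the form $F(\xi)-\epsilon\|\xi\|^2$, written in $(x,z_{ss})$, belongs to some $\Phi_d$.
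\begin{pf}
By density, the inequality holds whenever all $z_i\in H_0^1$. Let $\epsilon\le\min(\alpha/2,\min_ic_i')$. The embedding of $H_0^1$ in $L_2$ is compact. Hence the orthogonal projection $\Pi$ onto polynomials of sufficiently high degree satisfies
\[
\sum_ic_i'\|(I-\Pi)z_i\|^2\le\tfrac\alpha2\|\xi\|_1^2 .
\]
It follows that
\[
F'(\xi)=F(\xi)-\epsilon\|\xi\|^2-\sum_i(c_i'-\epsilon)\|(I-\Pi)z_i\|^2
\]
is nonnegative. Since $z_i(s)=\int_0^s\partial_sz_i$, the form $F'$ equals $\sum_ic_i\|\partial_sz_i\|^2$ plus a quadratic form in $x$ and in finitely many integrals of $\partial_sz_i$ against piecewise polynomials.

Let $\Pi'$ be the orthogonal projection onto the span of these piecewise polynomials and the constant function. Then $\Pi'\partial_sz_i$ has mean zero, so it is the derivative of some $\tilde z_i\in H_0^1$. By orthogonality,
\[
F'(x,z)=\sum_ic_i\|(I-\Pi')\partial_sz_i\|^2+F'(x,\tilde z).
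\]
The last term is a nonnegative quadratic form on a finite-dimensional space. It is therefore a sum of squares of linear functionals of $(x,\Pi'z_s)$.

Finally, $z=-\Gamma z_{ss}$ and $z_s=-\partial_s\Gamma z_{ss}$, and the operators $\Gamma$, $\partial_s\Gamma$, $\Pi$, $\Pi'$ are PI operators. So every square above has the form \eqref{eq:cone} in $(x,z_{ss})$, with scalar functionals regarded as constant functions of $s$. Stacking the rows gives the same form for their sum.
\QEDclosed
\end{pf}

\end{document}
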